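# When Do Macroactions Help Reinforcement Learning? Nearly Matching Bounds from Local Incompressibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Poesia and Solar-Lezama (2024) used the entropy of whole solutions to bound how far skills can reduce the learning difficulty of a deterministic sparse-reward environment. We strengthen their theorem with a new measure, *local incompressibility*, which is computed from fragments of solutions. The new bound is never weaker than theirs and can be exponentially stronger. It also holds for closed-loop policies in stochastic environments, under any success criterion. We then prove a converse: in every task with horizon $L$, deterministic or stochastic, some set of macroactions attains the bound up to a factor polylogarithmic in $L$. Local incompressibility therefore determines the best possible gain from macroactions up to that factor.

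## 1. Introduction

A skill lets a reinforcement learning (RL) agent take many actions with one decision (Sutton et al., 1999). Skills shorten solutions, but they also enlarge the action space, so they need not make learning easier. Several methods choose skills by compressing successful trajectories (Jiang et al., 2022; Xu et al., 2026). This raises the question of which notion of compressibility decides whether good skills exist.

Li et al. (2024) gave a necessary condition. They measure the difficulty of learning from experience by $J_{\rm learn}$, the number of actions times the mean length of a shortest solution. Their main theorem (Theorem 4.2 there) concerns a deterministic sparse-reward environment $\mathcal M_0$ whose action set is enlarged by skills from $A_0$ to $A_+$. It states that

$$
\frac{J_{\rm learn}(\mathcal M_+;p)}{J_{\rm learn}(\mathcal M_0;p)}\ \ge\ \frac{|A_+|\log|A_0|}{|A_0|\log|A_+|}\,\mathrm{IC}_{A_+}(\mathcal M_0;p), \tag{1}
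$$

where the incompressibility $\mathrm{IC}_{A_+}$ is a normalized entropy of solutions. We know of no later improvement of (1). Appendix A discusses the closest related results.

Inequality (1) has no converse. We will exhibit two environments with the same entropy, solution lengths and number of actions, both of difficulty $L+1$. Macroactions reduce the difficulty of one to $O(\log^2L)$, while that of the other stays at $\Omega(L/\log L)$. Stochastic transitions add a second obstacle: a common sequence of actions is useless as a macroaction if the agent cannot tell in advance that it will need all of it.

We give one measure that accounts for both obstacles. Our contributions are as follows.

- We define local incompressibility. The measure of Li et al. arises from treating each solution as a single fragment (Section 3).
- We prove (1) with local incompressibility in place of $\mathrm{IC}_{A_+}$, under the same hypotheses. We also prove a version for stochastic environments that depends on the skills only through their number and their number of behaviors (Section 4).
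- We show that the improvement can be exponential, and that macroactions can always be harmful even when the measure of Li et al. tends to zero (Section 4).
- We show that the new bound is tight up to $O(\log^6L)$ in every task with horizon $L$. The proof rewrites an arbitrary closed-loop policy with macroactions without changing its behavior (Section 5).

Proofs are collected in Appendix B.

## 2. Preliminary Definitions

Logarithms are natural unless a base is shown, and $\mathrm H$ denotes Shannon entropy. A *word* is a finite sequence of actions. We write $w[y,z]=w_{y+1}\cdots w_z$, and call the real interval $[y,z]$ an *occurrence* of this word in $w$. All intervals have integer endpoints.

**Definition 2.1.** An *environment* $\mathcal M_0$ has a countable state space, a finite set $A_0$ of $a\ge2$ base actions, and a transition kernel. The initial state is drawn from a distribution $p$. A *policy* maps each history of states and actions to a base action or to "stop". We consider policies that take at least one action and stop almost surely. An *episode* $\omega$ is a complete history of positive probability, and its *trace* $\sigma=\sigma(\omega)$ is its word of actions.

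We identify policies that have the same episodes. A discrete random seed can be included in the initial state.

**Definition 2.2.** A *task* consists of $\mathcal M_0$, $p$ and a nonempty set $\Pi$ of *acceptable* policies. It has *horizon* $L$ if every acceptable policy stops within $L$ steps. In a *goal task*, a policy is acceptable if it almost surely reaches a given goal state and stops on first reaching it.

The deterministic sparse-reward MDPs (DSMDPs) of Li et al. are the goal tasks with deterministic transitions. There, a trace leading from $s$ to the goal is a *solution* to $s$, and the task is *solution-separable* if no word solves two states. The definition also allows arbitrary rewards. For instance, $\Pi$ may consist of the policies that stop within $L$ steps and achieve a prescribed expected return.

**Definition 2.3.** A *skill* is a function from states to words. A *macroaction* is a constant skill whose word has length at least two. An *augmentation* $\mathcal M_+$ adds finitely many skills to $A_0$, giving the action set $A_+$.

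An *augmented policy* uses the history to choose an element of $A_+$, or to stop, whenever its previous choice has finished. It sees every state visited but cannot interrupt a skill. It *induces* a policy over base actions. We write $t$ for its number of *decisions*, that is, choices from $A_+$.

**Definition 2.4.** The *$p$-learning difficulty* is

$$
J_{\rm learn}(\mathcal M_+;p)=|A_+|\,\inf\mathbb E[t],
$$

where the infimum is over augmented policies that induce an acceptable policy. We put $\bar d_0=J_{\rm learn}(\mathcal M_0;p)/a$ and assume that it is finite.

In a DSMDP the infimum is the mean length of a shortest solution over $A_+$, so this agrees with the definition of Li et al. To state their incompressibility measures, put

$$
\psi_B(H)=\sup_{0<\varepsilon<1}\frac{H-\log\frac{1-\varepsilon}{\varepsilon}}{\log\frac{B}{1-\varepsilon}}
$$

for $H\ge0$ and integers $B\ge2$. This function is nondecreasing in $H$, and

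$$
1\le\psi_B(H)\le\max\{1,H/\log B\},\qquad \psi_B(H)\log B\ge\psi_a(H)\log a\quad(B\ge a). \tag{2}
$$

Their *merged* and *unmerged* incompressibilities are

$$
\mathrm{IC}_{A_+}(\mathcal M_0;p)=\frac{\psi_a(\mathrm H[P_+])}{\bar d_0},\qquad \mathrm{IC}(\mathcal M_0;p)=\frac{\psi_a(\mathrm H[p])}{\bar d_0}.
$$

Here $P_+$ is the law of a canonical shortest solution over $A_+$ to a state drawn from $p$. The canonical solutions are chosen to maximize $\mathrm H[P_+]$.

## 3. Quantifying Incompressibility Locally

Fix a policy $\pi$. We first identify the stretches of an episode to which an agent could commit in advance.

**Definition 3.1.** An interval $[y,z]$ of an episode $\omega$ is *foreseen* if every episode that agrees with $\omega$ up to time $y$ lasts at least until time $z$ and has the same word $\sigma[y,z]$.

Intervals of length one are foreseen. So is the interval occupied by any one decision of an augmented policy that induces $\pi$. In a deterministic environment, every interval is foreseen.

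Next we select parts of the trace whose costs can be added.

**Definition 3.2.** A family of positive-length intervals in $[0,|\sigma|]$ is *admissible* if no integer is interior to two of them. A *fragmentation* $F$ is a random admissible family, whose law may depend on the episode, with $0<m_F:=\mathbb E|F|<\infty$. Its *typical fragment* $X$ has the law

$$
\Pr[X=(\omega,I)]=\Pr[\text{the episode is }\omega\text{ and }I\in F]/m_F .
$$

A word $w$ *covers* $(\omega,I)$ if some occurrence of $w$ in $\sigma(\omega)$ contains $I$. It *anticipates* $(\omega,I)$ if some foreseen occurrence does. Define

$$
\nu(x)=\max_{w\text{ covers }x}\Pr[w\text{ covers }X],\qquad
H_F=\mathbb E[-\log\nu(X)],\qquad
\beta_F=\sup_w\Pr[w\text{ anticipates }X].
$$

The quantity $H_F$ is an entropy in which a fragment counts as likely whenever it lies inside a widely useful word. The quantity $\beta_F$ is the largest share of fragments that one macroaction could pass through without a new decision.

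**Definition 3.3.** For an integer $B\ge2$, the *local description length* of $\pi$ is

$$
\Lambda_B(\pi)=1+\sup_F\ m_F\max\bigl\{\psi_B(H_F)-1,\ 1-B\beta_F\bigr\}.
$$

Every fragmentation gives a lower bound on $\Lambda_B$. For $F=\{[0,|\sigma|]\}$, the only word covering a fragment is the trace itself. Then $m_F=1$ and $H_F=\mathrm H[\sigma]$, so

$$
\Lambda_B(\pi)\ge\psi_B(\mathrm H[\sigma])\ge1. \tag{3}
$$

Our lower bounds all come from the following lemma.

**Lemma 3.4.** *Let $W$ be a set of at most $B$ nonempty words. Suppose that the trace of each episode of $\pi$ is split into $t(\omega)$ consecutive foreseen occurrences of words in $W$. Then $\mathbb E[t]\ge\Lambda_B(\pi)$.*

We normalize $\Lambda_B$ for comparison with (1).

**Definition 3.5.** For a task and an integer $B\ge a$, the *unmerged local incompressibility* is

$$
\mathrm{LIC}_B(\mathcal M_0;p)=\frac{\log B}{\bar d_0\log a}\,\inf_{\pi\in\Pi}\Lambda_B(\pi).
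$$

For an augmentation of a DSMDP, let $\pi_+$ follow the canonical shortest solutions, and regard its traces as words over $A_+$. The *merged local incompressibility* is

$$
\mathrm{LIC}_{A_+}(\mathcal M_0;p)=\frac{\log|A_+|}{\bar d_0\log a}\,\Lambda_{|A_+|}(\pi_+).
$$

## 4. Limits on the Effect of Skills

We begin by strengthening (1) under its original hypotheses.

**Theorem 4.1.** *For every skill augmentation of a DSMDP,*

$$
\frac{J_{\rm learn}(\mathcal M_+;p)}{J_{\rm learn}(\mathcal M_0;p)}\ \ge\ \frac{|A_+|\log|A_0|}{|A_0|\log|A_+|}\,\mathrm{LIC}_{A_+}(\mathcal M_0;p),
$$

*and $\mathrm{LIC}_{A_+}(\mathcal M_0;p)\ge\mathrm{IC}_{A_+}(\mathcal M_0;p)$.*

Like (1), this bound refers to solutions that already use the skills. The next theorem, our main lower bound, applies before any skills are chosen. It needs neither determinism nor solution separability.

**Theorem 4.2.** *Consider any task and any augmentation. Suppose that the elements of $A_+$, including the base actions, produce at most $B$ distinct nonempty words in total. Then*

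$$
\frac{J_{\rm learn}(\mathcal M_+;p)}{J_{\rm learn}(\mathcal M_0;p)}\ \ge\ \frac{|A_+|\log|A_0|}{|A_0|\log B}\,\mathrm{LIC}_B(\mathcal M_0;p).
$$

*For macroactions, one may take $B=|A_+|$.*

For a goal task, let $\mathrm{Succ}(w,s)$ be the probability that executing $w$ from $s$ first reaches the goal at the last step of $w$. Call the task *separable* if $\sum_{s:\,p(s)>0}\mathrm{Succ}(w,s)\le1$ for every $w$. Solution-separable DSMDPs have this property.

**Corollary 4.3.** *In a separable goal task, $\mathrm{LIC}_B(\mathcal M_0;p)\ge\mathrm{IC}(\mathcal M_0;p)$ for every $B\ge a$. Hence Theorem 4.2 also holds with $\mathrm{IC}$ in place of $\mathrm{LIC}_B$.*

This recovers Corollary 4.4 of Li et al. and extends it to closed-loop control of stochastic environments.

To see how much is gained, consider the *combination lock* of a binary word $x$ of length $L$. Its states are $0,\dots,L$ and a dead state, and its goal is $L$. In state $i<L$, action $x_{i+1}$ leads to $i+1$ and the other action leads to the dead state. Let $p$ be uniform on $\{0,\dots,L-1\}$. Every such lock is solution-separable, with $\mathrm H[p]=\log L$ and $J_{\rm learn}(\mathcal M_0;p)=L+1$.

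A *de Bruijn word* of order $h$ is one period of a cyclic word that contains each word of length $h$ exactly once. These exist for every alphabet and order (van Aardenne-Ehrenfest & de Bruijn, 1951).

**Theorem 4.4.** *Let $L=2^h$ with $h\ge2$ even. In the lock of a de Bruijn word of order $h$, Theorem 4.2 gives*

$$
J_{\rm learn}(\mathcal M_+;p)\ge\frac{L}{16h}
$$

*for every macroaction augmentation, and some macroaction augmentation has difficulty $O(L/h)$. In the lock of the constant word, some macroaction augmentation has difficulty at most $h(h+2)$.*

By (2), the lower bound that (1) gives on $J_{\rm learn}(\mathcal M_+;p)$ in either lock is at most $h|A_+|/\log_2|A_+|$. For a bounded number of macroactions, this is $O(\log L)$. In the first lock, the new bound is exponentially larger and gives the optimal difficulty up to a constant. The two locks also show that no function of $|A_0|$, $\mathrm H[p]$ and $\bar d_0$ can approximate that optimum within a polylogarithmic factor.

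Li et al. (Corollary 4.5) showed that macroactions always increase learning difficulty when $\mathrm{IC}$ is close enough to 1. Local incompressibility can give the same conclusion when $\mathrm{IC}$ is close to 0.

**Theorem 4.5.** *Fix $a\ge3$ and let $L=a^h$ be sufficiently large. There is a solution-separable DSMDP with $a$ actions in which $p$ is uniform on $L^2$ states, each having a unique solution of length $L$, such that:*

- *$\mathrm{IC}(\mathcal M_0;p)\le2h/L$;*
- *adding any nonempty set of macroactions strictly increases $J_{\rm learn}$.*

Finally, the term $\beta_F$ detects an obstacle that exists only in stochastic environments. Suppose that at each of $L\ge2$ steps an alarm rings independently with probability $1/L$. To survive and reach the goal, the agent must play 1 when the alarm has just rung and 0 otherwise. The trace has entropy at most $1+\log L$, yet no interval of length two is foreseen. The fragments $[y,y+2]$ have $m_F=L-1$ and $\beta_F=0$. Thus $\Lambda_B\ge L$ for every $B$, and macroactions cannot save a single decision.

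## 5. Attaining the Limits with Macroactions

We now show that small local description length is also sufficient for macroactions to be useful. All implied constants in this section are absolute.

**Theorem 5.1.** *In any environment, let $\pi$ be a policy that stops within $L\ge2$ steps, and let $B\ge a$. There are a macroaction augmentation and an augmented policy inducing $\pi$ with*

$$
|A_+|=O(B\log^4L),\qquad \mathbb E[t]=O\bigl(\Lambda_B(\pi)\log^2L\bigr).
$$

The augmented policy induces $\pi$ exactly, so it loses no reward and no probability of success. Together with Theorem 4.2, this gives the characterization.

**Corollary 5.2.** *For a task with horizon $L\ge2$, let*

$$
\Gamma=\inf_{B\ge a}\ \frac{B\log a}{a\log B}\,\mathrm{LIC}_B(\mathcal M_0;p).
$$

*Then, with the infimum below taken over all finite sets of macroactions,*

$$
\Gamma\ \le\ \inf_{A_+}\frac{J_{\rm learn}(\mathcal M_+;p)}{J_{\rm learn}(\mathcal M_0;p)}\ \le\ O(\log^6L)\cdot\Gamma .
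$$

The gap does not depend on the number of states, the number of actions or the transition probabilities.

The proof of Theorem 5.1 has three steps. First, a minimax argument finds a small set of words whose foreseen occurrences cover the traces efficiently. These occurrences overlap, so they cannot be executed one after another.

Second, we cut each overlap at a point determined by its contents. The rule is designed so that each word is cut in few ways.

Third, we make the cuts known in time. In a stochastic environment, the next covering word may depend on transitions that happen after the current macroaction has been launched. We replace the cover by pieces whose lengths are proportional to their distance from the ends of a covering word. The endpoint of each macroaction is then known before it starts.

Deterministic environments do not need the third step, and the bounds improve. A word *contains a $k$-th power* if $\rho^k$ occurs in it for some nonempty word $\rho$.

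**Theorem 5.3.** *In the setting of Theorem 5.1, suppose that the environment is deterministic. Let $0<\eta\le1/2$. Let $b\ge2$ and $1\le r\le\lceil\log_2(L+1)\rceil$ be integers such that no trace contains a $b^r$-th power. Then one can achieve*

$$
|A_+|=O\bigl(bB\eta^{-1}\log(L/\eta)\log^2L\bigr),\qquad \mathbb E[t]\le(1+2\eta)\,r\,\Lambda_B(\pi).
$$

The choice $b=2$, $r=\lceil\log_2(L+1)\rceil$ is always allowed. It reduces the gap in Corollary 5.2 to $O(\log^4L)$ for deterministic tasks. If the traces contain only powers of polylogarithmic exponent, we can take $r=1$. A polylogarithmically larger action set then needs at most $(1+2\eta)\Lambda_B(\pi)$ decisions on average.

## 6. Conclusion

Local incompressibility strengthens the bound of Li et al., extends it to stochastic environments and general success criteria, and nearly determines the best gain from macroactions in every bounded-horizon task.

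The converse needs a bound on the number of base steps, although the lower bounds do not. We do not claim that its logarithmic exponents are optimal, or that the infimum over policies can be computed efficiently. Like (1), our results concern the metric $J_{\rm learn}$ and not the sample complexity of a particular RL algorithm.

## Appendix A. Survey of Related Bounds and Techniques

- **Entropy bounds.** The comparison with a geometric code in Lemma 3.4 is the argument of Li et al. (2024), applied to fragments. It is closely related to the bound of Alon & Orlitsky (1994) for one-to-one codes. Appendix F.1 of Li et al. gives a preliminary stochastic version of (1). It uses a weighted average of lengths of open-loop action sequences, whereas we count the decisions of a closed-loop policy.
- **Choosing skills.** Jinnai et al. (2019) give hardness and approximation results for choosing options that speed up planning. Xu et al. (2026) prove a generalization bound for the description length of a learned skill dictionary.
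- **Tokenization.** For fixed traces in a deterministic environment, choosing macroactions amounts to choosing a vocabulary. Tempus et al. (2026) and Du & Chen (2026) bound token counts by linear programming. Our term $1-B\beta_F$ is a dual certificate of a similar kind, for covers by foreseen occurrences. The plan of covering first and removing overlaps afterwards appears in Bastan et al. (2026). For a corpus of total length $n$ with documents of length at most $L$, they lose $O(\sqrt L\log n)$ in both vocabulary size and token count. In these works the whole string is known before it is split, which fails in a stochastic environment.
- **Tools.** Sampling from a minimax strategy is standard (Lipton & Young, 1994). Cutting at the window of least random label comes from Schleimer et al. (2003). Treating periodic windows separately is familiar from string synchronizing sets (Kempa & Kociumaka, 2019). The pieces in Lemma B.4 are modeled on the decomposition of Whitney (1934).

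## Appendix B. Proofs

### B.1. Lower Bounds

*Proof of (2).* Put $\lambda=-\log(1-\varepsilon)$. The fraction defining $\psi_B(H)$ equals $(H+\log\varepsilon+\lambda)/(\log B+\lambda)$. For finite $H$ it tends to 1 as $\varepsilon\to1$, and it is at most $(H+\lambda)/(\log B+\lambda)\le\max\{1,H/\log B\}$. Only values of $\varepsilon$ with a positive numerator affect the supremum. The last claim follows because $\log B/(\log B+\lambda)$ increases with $B$. The case $H=\infty$ is trivial. ∎

*Proof of Lemma 3.4.* Assume $\mathbb E[t]<\infty$ and fix a fragmentation $F$. For $x=(\omega,I)$, let $\tau(x)$ list, in order, the words of the split that overlap $I$ in positive length. Let $K(x)\ge1$ be the length of this list. Exactly $K(x)-1$ splitting points are interior to $I$. Admissibility therefore gives

$$
m_F\,\mathbb E[K(X)-1]\le\mathbb E[t]-1. \tag{4}
$$

If $K(x)=1$, some word of $W$ anticipates $x$. So $\Pr[K(X)=1]\le B\beta_F$, and $\mathbb E[K(X)-1]\ge1-B\beta_F$.

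The concatenation of a list $\tau$ covers every $x$ with $\tau(x)=\tau$. Hence $\nu(x)\ge\Pr[\tau(X)=\tau(x)]$, and $H_F\le\mathrm H[\tau(X)]$. Give each list of $k\ge1$ words of $W$ the weight $\varepsilon(1-\varepsilon)^{k-1}B^{-k}$. These weights sum to at most 1, so Gibbs' inequality gives

$$
H_F\le\mathbb E[K(X)]\log\frac B{1-\varepsilon}+\log\frac{1-\varepsilon}\varepsilon .
$$

Thus $\mathbb E[K(X)]\ge\psi_B(H_F)$. Substitute both estimates in (4) and take the supremum over $F$. ∎

*Proof of Theorem 4.1.* Let $n=|A_+|$. Apply Lemma 3.4 to $\pi_+$, with $W$ the set of one-letter words over $A_+$. This gives $J_{\rm learn}(\mathcal M_+;p)\ge n\Lambda_n(\pi_+)$. Dividing by $a\bar d_0$ proves the first claim. The second follows from (3) and (2), which give

$$
\Lambda_n(\pi_+)\log n\ge\psi_n(\mathrm H[P_+])\log n\ge\psi_a(\mathrm H[P_+])\log a. \qquad ∎
$$

*Proof of Theorem 4.2.* Take an augmented policy that induces some $\pi\in\Pi$. The nonempty words produced by its decisions split each trace into foreseen occurrences, and they come from a set of at most $B$ words. By Lemma 3.4, $\mathbb E[t]\ge\Lambda_B(\pi)$. Hence

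$$
J_{\rm learn}(\mathcal M_+;p)\ge|A_+|\inf_{\pi\in\Pi}\Lambda_B(\pi). \tag{5}
$$

Divide by $a\bar d_0$. ∎

*Proof of Corollary 4.3.* Let $\pi\in\Pi$ have trace law $P$, and let $s\sim p$ be the initial state. Every state path along which $\pi$ produces the trace $w$ first reaches the goal at its last step. So $\Pr[\sigma=w\mid s]\le\mathrm{Succ}(w,s)$, and

$$
\mathbb E\frac{P(\sigma)}{p(s)}=\sum_wP(w)\sum_{s:\,p(s)>0}\Pr[\sigma=w\mid s]\le1.
$$

Taking expectations in $-\log p(s)\le-\log P(\sigma)+P(\sigma)/p(s)-1$ gives $\mathrm H[p]\le\mathrm H[P]$. By (3) and (2), $\Lambda_B(\pi)\log B\ge\psi_a(\mathrm H[p])\log a$. Take the infimum over $\pi$. ∎

*Proof of Theorem 4.4.* There is only one acceptable policy, and its trace from state $i$ is $x[i,L]$. Let $x$ be a de Bruijn word, fix $B\ge2$, and put $k=\lfloor L/(4Bh)\rfloor$.

Suppose that $k\ge1$. For initial states $i<L/2$, take the first $k$ consecutive blocks of length $h$ as fragments. Take no fragments for the other states. Then $m_F=k/2$.

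A word covering a fragment has length at least $h$, so it occurs only once in $x$, say starting at $y$. It can cover a fragment from state $i$ only if $i\le y<i+kh$. Hence $\beta_F\le kh/(L/2)\le1/(2B)$, and $\Lambda_B\ge1+k/4$. This inequality also holds when $k=0$. In both cases,

$$
B\Lambda_B\ge B(k+1)/4\ge L/(16h),
$$

and (5) gives the lower bound.

For the upper bound, add all words with lengths from 2 to $h/2$. Also add the nonempty suffixes of $x$ that start at multiples of $\sqrt L$. There are now $O(\sqrt L)$ actions. From any state, $O(\sqrt L/h)$ decisions reach a multiple of $\sqrt L$, and at most one more reaches the goal.

For the constant word, add its powers of lengths $2,4,\dots,2^h$. By binary expansion, every state is solved in at most $h$ decisions. ∎

*Proof of Theorem 4.5.* Cut an $a$-ary de Bruijn word of order $3h$ into $L^2$ words of length $L$. They are distinct, since $L\ge3h$. The states are the suffixes of these words and a dead state, and the empty word is the goal. An action deletes the first letter of the state if it matches that letter, and otherwise leads to the dead state.

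Each nonempty suffix is its own unique solution. Let $p$ be uniform on the $L^2$ full words. Then $J_{\rm learn}(\mathcal M_0;p)=aL$, and (2) gives $\mathrm{IC}\le2h/L$. By (5), it remains to show that $n\Lambda_n>aL$ for every $n>a$.

For $1\le j\le2h$, fragment every trace into $m_F=\lfloor L/j\rfloor\ge L/(2j)$ consecutive blocks of length $j$. A word of length $\ell\in[j,3h]$ has at most $a^{3h-\ell}$ occurrences among the traces, each containing at most $\ell/j$ blocks. It therefore covers $X$ with probability at most $2\ell a^{-\ell}\le2ja^{-j}$. A longer word occurs in at most one trace, so it covers $X$ with probability at most $a^{-2h}\le2ja^{-j}$. Thus

$$
\beta_F\le2ja^{-j},\qquad H_F\ge j\log a-\log(2j).
$$

Let $j(n)=\lceil\frac32\log_an\rceil$. Choose $n_0$, depending only on $a$, so that $2j(n)/\sqrt n\le1/2$ and $n>4a\,j(n)$ for all $n\ge n_0$. There are three cases.

- If $n>aL$, use $\Lambda_n\ge1$.
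- If $n_0\le n\le aL$, take $j=j(n)$, which is at most $2h$ when $h\ge5$. Then $n\beta_F\le1/2$, so $n\Lambda_n\ge nL/(4j)>aL$.
- If $a<n<n_0$, take $j=h$ and use $\varepsilon=1/h$ in $\psi_n$. As $h\to\infty$, this gives $\Lambda_n\ge(1-o(1))L\log a/\log n$. Since $a\ge3$, we have $n/\log n>a/\log a$. There are finitely many such $n$, so all of them satisfy $n\Lambda_n>aL$ for large $h$. ∎

### B.2. Covering the Traces

From now on, $\pi$ stops within $L\ge2$ steps and $B\ge a$. For a set of words $U\supseteq A_0$, let $c_U(\omega)$ be the least number of foreseen occurrences of words in $U$ whose union is $[0,|\sigma|]$.

**Lemma B.1.** *For $0<\eta\le1/2$, there is a set $U\supseteq A_0$ of at most $a+\lceil(B/\eta)\log(L/\eta)\rceil$ words, each of length at most $L$, with $\mathbb E[c_U]\le(1+2\eta)\Lambda_B(\pi)$.*

*Proof.* Write $\Lambda=\Lambda_B(\pi)$. The *type* of an episode is its trace together with its set of foreseen intervals. There are finitely many types.

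Consider the following finite zero-sum game. The maximizer assigns an admissible family $F$, possibly empty, to each type. The minimizer picks a nonempty word $w$ of length at most $L$. The payoff is

$$
\mathbb E\sum_{I\in F}\bigl(1-B\cdot\mathbf 1[w\text{ anticipates }(\omega,I)]\bigr).
$$

A mixed strategy of the maximizer either selects no intervals almost surely or is a fragmentation. The best reply gives payoff 0 in the first case and $m_F(1-B\beta_F)$ in the second. Both are at most $\Lambda-1$.

By the minimax theorem, there is a distribution $q$ on words such that every assignment of admissible families to types satisfies

$$
\mathbb E\sum_{I\in F}\bigl(1-Bq_\omega(I)\bigr)\le\Lambda-1. \tag{6}
$$

Here $q_\omega(I)$ is the $q$-probability of the words that anticipate $(\omega,I)$.

Call $I$ *good* if it has length one or $q_\omega(I)\ge\eta/B$. Split the trace at $0=y_0<\dots<y_k=|\sigma|$, taking each $y_{i+1}$ as large as possible subject to $[y_i,y_{i+1}]$ being good. The $k-1$ intervals $[y_i,y_{i+1}+1]$ with $0\le i\le k-2$ are not good. They form an admissible family that depends only on the type. So (6) gives $(1-\eta)\mathbb E[k-1]\le\Lambda-1$.

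Let $U$ consist of $A_0$ and $\lceil(B/\eta)\log(L/\eta)\rceil$ independent samples from $q$. A fixed good interval is anticipated by no word of $U$ with probability at most $\eta/L$. Cover each piece $[y_i,y_{i+1}]$ by one foreseen occurrence when possible, and by single letters otherwise. The pieces have total length at most $L$, so the second case adds at most $\eta$ occurrences in expectation. Averaging over episodes and over $U$,

$$
\mathbb E[c_U]\le1+\frac{\Lambda-1}{1-\eta}+\eta\le(1+2\eta)\Lambda .
$$

Some choice of $U$ does at least as well as the average. ∎

### B.3. Cutting the Overlaps

A *window* of a word is a contiguous subword. Let $N_h(w)$ be the number of distinct windows of length $h$ in $w$. The next fact is known (see de Luca, 1999), and we include its short proof.

**Lemma B.2.** *If $1\le h\le h'\le|w|$, then $N_{h'}(w)\ge\min\{N_h(w),\,|w|-h'+1\}$.*

*Proof.* If no window of some length is repeated, then no longer window is repeated either. It therefore suffices to show that $N_{k+1}(w)\ge N_k(w)$ whenever some window of length $k$ is repeated.

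Choose positions $i<i'$ that start equal windows of length $k$, with $i'$ as large as possible. If $i'$ starts the last window, then every distinct window of length $k$ has an occurrence that extends to the right. Otherwise, the maximality of $i'$ shows that the two occurrences are followed by different letters. Then one window has at least two extensions, and at most one has none. In both cases $N_{k+1}(w)\ge N_k(w)$. ∎

We use two further classical facts.

- If a word has periods $k$ and $k'$ and length at least $k+k'$, then it has period $\gcd(k,k')$ (Fine & Wilf, 1965).
- In a sequence of i.i.d. uniform variables, call the $i$-th a *record* if it is smaller than all earlier ones. These events are independent and have probabilities $1/i$ (Rényi, 1962).

**Lemma B.3.** *Let $U$ be a set of words of length at most $L$. Let $b\ge2$ and $1\le r\le\lceil\log_2(L+1)\rceil$ be integers. There are a set $Z$ of $O(b|U|\log^2L)$ words, and an integer $\chi(o)\in[0,|o|]$ for each word $o$ of length at most $L$, with the following property.*

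*Let $u=o\,x\,o'\in U$, where any of the three parts may be empty. Delete the first $\chi(o)$ and the last $|o'|-\chi(o')$ letters of $u$. If the remaining word contains no $b^r$-th power, then it is a concatenation of at most $r$ words of $Z$.*

*Proof.* **The cutting rule.** For integers $\ell\ge1$, put

$$
h(\ell)=\Bigl\lceil\tfrac45\,(6/5)^{\lfloor\log_{6/5}\ell\rfloor}\Bigr\rceil .
$$

This function is nondecreasing, takes $O(\log L)$ values on $[1,L]$, and satisfies

$$
2\ell/3<h(\ell)\le\ell,\qquad \ell-h(\ell)+1\ge\ell/5. \tag{7}
$$

Give every word of length at most $L$ an independent uniform label in $[0,1]$. The *marker* of a nonempty word $o$ is its window of length $h(|o|)$ with the least label. Write

$$
o=\alpha(o)\,\gamma(o)\,\zeta(o),
$$

where the leftmost occurrence of the marker starts just after $\alpha(o)$, and the rightmost starts just after $\alpha(o)\gamma(o)$. Set $\chi(o)=|\alpha(o)\gamma(o)|$.

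Let $\rho(o)$ be the prefix of the marker whose length is the marker's least period. If $\gamma(o)$ is nonempty, then (7) shows that it is shorter than half the marker. It is a prefix of the marker, and its length is a period of the marker. By the Fine–Wilf theorem, $\gamma(o)$ is a power of $\rho(o)$.

For empty $o$, let all three parts be empty, let $\chi(o)=0$, and let $\rho(o)$ be a fixed letter.

**Each word is cut in few ways.** Fix $u\in U$. Let $R_u$ be the number of distinct pairs $(\alpha(o),\rho(o))$ as $o$ ranges over prefixes of $u$. Let $R'_u$ be the number of distinct words $\zeta(o')$ as $o'$ ranges over suffixes. We claim that

$$
\mathbb E[R_u^2]=O(\log^2L),\qquad\mathbb E[(R'_u)^2]=O(\log^2L). \tag{8}
$$

Divide the nonempty prefixes into $G=O(\log L)$ consecutive groups according to the value of $h$. Within a group, extending the prefix by one letter adds one window. The marker and its leftmost occurrence change only if this window has a smaller label than all earlier windows.

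Let $N_j^-$ and $N_j^+$ count the distinct windows, of the length used by group $j$, in the shortest and longest prefix of that group. List these windows in order of first appearance. The group contributes at most one pair, plus one for each record at positions $N_j^-+1,\dots,N_j^+$ of the list.

Different groups use windows of different lengths, so their labels are independent. Hence $R_u$ is at most $1+G$ plus a sum of independent indicator variables with total mean at most

$$
\sum_{j=1}^G\log(N_j^+/N_j^-).
$$

Apply Lemma B.2 to the shortest prefix of group $j+1$, and call its length $\ell$. Since $\ell\ge N_j^+$, (7) gives $N_{j+1}^-\ge\min\{N_j^+,\ell/5\}\ge N_j^+/5$. The displayed sum therefore telescopes to at most $G\log5+\log L$. A sum of independent indicators with mean $\mu$ has second moment at most $\mu+\mu^2$. This proves (8) for $R_u$.

For $R'_u$, extend suffixes to the left and list the windows from right to left. Within a group, the rightmost occurrence of the marker changes only at a record, so the same argument applies.

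By (8) and the Cauchy–Schwarz inequality, we can fix distinct labels so that

$$
\sum_{u\in U}(R_uR'_u+rR_u)=O(|U|\log^2L). \tag{9}
$$

**The set $Z$.** Given $u=o\,x\,o'$, let $v$ be $u$ with the prefix $\alpha(o)$ and the suffix $\zeta(o')$ deleted. Put $\rho=\rho(o)$, and write $v=\rho^kv'$ with $k\ge0$ maximal. For each $u$, at most $R_uR'_u$ pairs $(\rho,v')$ and at most $R_u$ words $\rho$ arise. Let $Z$ consist of all the resulting words

$$
\rho^cv'\quad(0\le c<b),\qquad\qquad\rho^{cb^i}\quad(1\le c<b,\ 1\le i<r).
$$

By (9), $|Z|=O(b|U|\log^2L)$.

The remaining word in the statement is $v$ with the prefix $\gamma(o)=\rho^f$ deleted. The maximality of $k$ gives $f\le k$, so this word is $\rho^{k-f}v'$. If it contains no $b^r$-th power, then $k-f=\sum_{i=0}^{r-1}c_ib^i$ with digits $0\le c_i<b$. It is then the concatenation of the nonempty words $\rho^{c_ib^i}$ for $1\le i<r$, followed by $\rho^{c_0}v'$. ∎

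### B.4. Making the Cuts Known in Advance

A *$U$-chain* in an episode is a sequence of occurrences $[l_1,e_1],\dots,[l_N,e_N]$ of words in $U$, called *links*, such that

$$
l_1=0,\qquad e_N=|\sigma|,\qquad l_i\le e_{i-1}\le l_{i+1}\le e_i\quad(1\le i\le N). \tag{10}
$$

Here $e_0=0$ and $l_{N+1}=|\sigma|$. The *overlaps* of the chain are $o_i=\sigma[l_{i+1},e_i]$ for $0\le i\le N$. By (10), the word of link $i$ has the form $o_{i-1}\,x\,o_i$.

A choice of one chain for each episode is *causal* if the following holds for every $\omega$ and each of its links $i$. Every episode that agrees with $\omega$ up to time $l_i(\omega)$ has the same first $i$ links, with the same words, and the same value of $l_{i+1}$.

**Lemma B.4.** *Let $U\supseteq A_0$ be a set of words of length at most $L$. There are a set $U'$ of $O(|U|\log L)$ words of length at most $L$ and a causal choice of $U'$-chains with $N\le32(1+\log L)\,c_U$ in every episode.*

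*Proof.* **Construction.** For an integer $y\in[0,|\sigma|]$, define the *depth*

$$
D(y)=\max\ \min\{y-l,\ e-y\},
$$

where the maximum is over foreseen occurrences $[l,e]\ni y$ of words in $U$. Such occurrences exist because $U\supseteq A_0$. The function $D$ is 1-Lipschitz, since it is the maximum of the functions $\max\{0,\min\{y-l,e-y\}\}$ over all foreseen occurrences of words in $U$.

Start with $e_0=0$. While $e_{i-1}<|\sigma|$, define link $i$ as follows.

- If $D(e_{i-1})<16$, take the *short link* $[e_{i-1},e_{i-1}+1]$.
- Otherwise, let $\theta_i\in\{1,2,4,\dots\}$ satisfy $16\theta_i\le D(e_{i-1})<32\theta_i$. Among the occurrences attaining $D(e_{i-1})$, take the lexicographically first, $[l,e]$. Let $l_i$ be the largest element of $l+\theta_i\mathbb Z$ that is at most $e_{i-1}$. Take the *long link* $[l_i,l_i+4\theta_i]$, which lies inside $[l,e]$.

A long link satisfies

$$
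0\le e_{i-1}-l_i<\theta_i,\qquad3\theta_i<e_i-e_{i-1}\le4\theta_i,\qquad12\theta_i\le D(e_i)<36\theta_i. \tag{11}
$$

**The links form a chain.** Only $e_{i-1}\le l_{i+1}$ needs checking. After a short link we have $D(e_i)\le16$. The next link, if there is one, is short or has $\theta_{i+1}=1$. Thus

$$
l_{i+1}=e_i\quad\text{whenever link }i\text{ is short}. \tag{12}
$$

After a long link, (11) shows that the next link is short or has $\theta_{i+1}\le2\theta_i$. In either case $l_{i+1}>e_i-2\theta_i>e_{i-1}$.

**There are few words.** The word of a long link is a window of length $4\theta$ in some $u\in U$. It starts at a multiple of $\theta$ that is less than $32\theta$ from the start of $u$ or less than $33\theta$ from its end. There are at most 65 such windows for each $u$ and each of the $O(\log L)$ values of $\theta$. Let $U'$ consist of these windows and $A_0$.

**There are few links.** Give each integer $y$ the weight $1/(1+D(y))$. For a short link, the one integer in $[e_{i-1},e_i)$ has weight at least $1/16$. For a long link, this range contains more than $3\theta_i$ integers, each of weight at least $1/(36\theta_i)$. So $N$ is at most 16 times the total weight.

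On the other hand, the integers in a foreseen occurrence $[l,e]$ of a word in $U$ have total weight at most

$$
\sum_{y=l}^{e}\frac1{1+\min\{y-l,e-y\}}\le2(1+\log L).
$$

Summing over a smallest cover gives $N\le32(1+\log L)c_U$.

**The choice is causal.** Suppose that $\omega$ and $\omega'$ agree up to time $y_0$. By Definition 3.1, they have the same foreseen occurrences starting at or before $y_0$. An occurrence that starts after $y_0$ and contains $y$ contributes less than $y-y_0$ to the depth at $y$. This proves the following statement.

> $(*)$ If $D(y)\ge y-y_0$ in $\omega$, then $D(y)$ and the occurrences attaining it are the same in $\omega$ and $\omega'$.

Now let $y_0=l_i(\omega)$ and use induction on $i$. The first $i-1$ links agree: this is vacuous for $i=1$, and otherwise follows from the induction hypothesis because $l_{i-1}\le l_i$. In particular, $e_{i-1}$ agrees.

For both kinds of link, $D(e_{i-1})\ge e_{i-1}-l_i$. So $(*)$ applies at $e_{i-1}$. If link $i$ is long, it is therefore the same in both episodes. If it is short, it is also the same, because the history at time $l_i$ determines the next action.

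It remains to compare $l_{i+1}$. For a short link, use (12). For a long link, (11) gives $D(e_i)\ge12\theta_i>e_i-l_i$. So $(*)$ applies at $e_i$, and the construction gives the same $l_{i+1}$ in both episodes. ∎

### B.5. Completing the Converse

We first turn chains into policies. Suppose that we have a causal choice of $V$-chains, where $V$ is a set of words of length at most $L$, and that no trace contains a $b^r$-th power. Apply Lemma B.3 to $V$, and add the words of $Z$ of length at least two as macroactions.

In each episode, put

$$
z_i=l_{i+1}+\chi(o_i)\qquad(0\le i\le N).
$$

Then $z_0=0$, $z_N=|\sigma|$, and $l_i\le z_{i-1}\le z_i\le e_i$. The word $\sigma[z_{i-1},z_i]$ is the word of link $i$, trimmed as in Lemma B.3. It is therefore a concatenation of at most $r$ macroactions and base actions. Fix one such factorization for each word that arises.

Let the agent execute these factorizations in order. To see that this is an augmented policy, consider a time $y$ with $z_{i-1}\le y<z_i$. Since $y\ge l_i$, causality shows that the history at time $y$ determines $z_{i-1}$, $z_i$ and $\sigma[z_{i-1},z_i]$. It thus determines whether a decision is made at time $y$, and which one. The agent stops when $\pi$ does. We obtain an augmented policy inducing $\pi$, with

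$$
|A_+|\le a+O(b|V|\log^2L),\qquad t\le rN. \tag{13}
$$

*Proof of Theorem 5.1.* Lemma B.1 with $\eta=1/2$ gives a set $U$ with $|U|=O(B\log L)$ and $\mathbb E[c_U]\le2\Lambda_B(\pi)$. Lemma B.4 gives causal $U'$-chains with $|U'|=O(B\log^2L)$ and $\mathbb E[N]=O(\Lambda_B(\pi)\log L)$.

Take $b=2$ and $r=\lceil\log_2(L+1)\rceil$. Then $b^r>L$, so no trace contains a $b^r$-th power. Apply (13) with $V=U'$. ∎

*Proof of Corollary 5.2.* By Definition 3.5,

$$
a\bar d_0\,\Gamma=\inf_{B\ge a}\ \inf_{\pi\in\Pi}B\Lambda_B(\pi).
$$

The lower bound follows from (5) with $B=|A_+|$. For every $B\ge a$ and $\pi\in\Pi$, Theorem 5.1 gives a macroaction augmentation of difficulty $O(B\Lambda_B(\pi)\log^6L)$. Taking infima proves the upper bound. ∎

*Proof of Theorem 5.3.* Take $U$ from Lemma B.1. In each episode, choose a smallest cover and order its intervals by their left endpoints. No interval contains another, so the right endpoints also increase.

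Since the intervals form a cover, $l_{i+1}\le e_i$. For $1<i<N$ we also have $e_{i-1}<l_{i+1}$, because interval $i$ would otherwise be redundant. The cover is therefore a $U$-chain with $N=c_U$.

The initial state determines the whole episode, so this choice of chains is causal. Apply (13) with $V=U$. ∎
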